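# Risk Set Sampling for the Cox Model When the Sampling Bias Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk set sampling corrects a prevalent cohort by thinning its risk sets, with probabilities computed from the truncation and censoring distributions. I ask whether it can be done without these distributions, and whether it can be guaranteed to beat the partial likelihood. Both answers are yes. The method deals the observed entry times back to the subjects at random, so that each subject still enters before leaving. This shuffle generally changes the law of the data. Nevertheless, at every sample size it yields an exact sample from the same hazard model with noninformative censoring. Averaging over shuffles therefore preserves the mean of the Cox score and reduces its variance. The resulting estimator needs no tuning, and its asymptotic covariance is smaller than that of the partial likelihood estimator in every direction. The same device improves a large class of asymptotically linear estimators, including the pairwise likelihood augmented estimator.

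**Keywords:** Biased Sampling; Cox Regression Model; Left Truncation; Random Permutation; Risk Set Sampling.

## 1 Introduction

A prevalent cohort contains only subjects who survive to recruitment. The usual analysis under the Cox model conditions on the entry times and maximizes the partial likelihood (PL) with delayed entry (Wang et al., 1993). A subject is then absent from every risk set before entry, although that subject is known to have been alive.

Risk set sampling recovers some of this information. Wang (1996) placed each subject in the earlier risk sets with a probability that cancels the length bias. Tsai (2009) and Qin and Shen (2010) developed weighted versions for censored data, and Huang and Qin (2012) exploited the exchangeability of the backward and forward recurrence times. See Sun et al. (2018) for a general imputation framework. Aghababaei Jazi (2022) extended the sampling scheme to censored data with any known truncation distribution. His simulations show a gain over PL, which he attributes to knowledge of that distribution. In his application, however, it has to be estimated.

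When the truncation distribution is unknown, Mandel et al. (2018) and Rennert and Xie (2018) use estimated selection probabilities for uncensored, doubly truncated data. For censored data, the strongest method I know is the pairwise likelihood augmented Cox (PLAC) estimator of Wu et al. (2018), which builds on Huang and Qin (2013). It estimates the coefficients and the baseline hazard jointly, and its theory is asymptotic.

In this article I ask what one must know in order to sample the risk sets. It suffices to know that entry and censoring are independent of survival and covariates. Under this assumption I prove three results.

1. Shuffling the entry times gives an exact sample from the original hazard model. The averaged score dominates the PL score at every sample size, for every coefficient vector and every censoring distribution.
2. A Cox fit with product-limit weights has strictly smaller asymptotic covariance than PL. The gain is explicit and can be arbitrarily large.
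3. Given a consistent estimate of its influence function, PLAC can be improved by the shuffle wherever it is not already efficient.

The permutation distribution itself is classical in tests of independence for truncated data (Tsai, 1990; Efron and Petrosian, 1992; Chen and Liu, 2007). The weights have the form of the Lynden-Bell (1971) estimator, whose reverse-time structure is described by Keiding and Gill (1990). Geskus (2011) used such weights for competing risks. Without censoring, the shuffle preserves the law of the data, so averaging over it is Rao–Blackwellization, and the weighted fit is essentially that of Mandel et al. (2018). With general censoring this argument fails. The main new point is that the shuffle remains exact nonetheless.

Section 2 sets up the model. Section 3 gives the method and the theorems, Section 4 computes efficiencies, and Section 5 discusses limitations. Conditions and proofs are in the Appendix.

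## 2 Notation and Preliminaries

Let $\tilde T$ be a finite survival time and $\tilde Z$ a $p$-vector of covariates in the target population. The Cox model specifies the hazard
$$h(t\mid z)=h(t)r(z),\qquad r(z)=\exp(\beta_0'z),\qquad H(t)=\int_0^th(u)\,du .$$
Let $\pi_t$ be the law of $\tilde Z$ given $\tilde T>t$, and write $\pi_tf=\int f\,d\pi_t$. This is the covariate distribution of the population risk set.

A sampled subject has entry time $A\ge0$, residual censoring time $C\in(0,\infty]$, survival time $T$ and covariates $Z$. I assume throughout that
$$\text{given }(A,C),\ \ (T,Z)\text{ has the law of }(\tilde T,\tilde Z)\text{ conditioned on }\tilde T>A. \tag{2.1}$$
The joint law of $(A,C)$ is arbitrary and unknown. This covers length-biased sampling and the setting of Aghababaei Jazi (2022). The data are $n$ independent copies of $O=(A,Y,\Delta,Z)$, where $Y=\min(T,A+C)$ and $\Delta=I(T\le A+C)$.

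Put $R_j(t)=I(A_j<t\le Y_j)$, $R(t)=\sum_jR_j(t)$ and $y(t)=P(A<t\le Y)$. Let $d(s)$ be the number of entries at time $s$. The log partial likelihood is
$$\ell(\beta)=\sum_i\Delta_i\Big[\beta'Z_i-\log\sum_jR_j(Y_i)e^{\beta'Z_j}\Big], \tag{2.2}$$
and its score is $U(\beta)$. Let $e(t)=\pi_t(rz)/\pi_tr$ and $\Gamma=E[\Delta\{Z-e(Y)\}^{\otimes2}]$.

Suppose for comparison that the truncation distribution $G$ is known and that $C$ is independent of $A$, with survival function $S_C$. Risk set sampling then keeps an uncensored subject $j$ at time $t\le Y_j$ with probability $\Omega(t)/\Omega(Y_j)$, where
$$\Omega(t)=\int_0^tS_C(t-a)\,dG(a).$$
Aghababaei Jazi (2022) writes $\int_0^tS_C\,dG$, which agrees with $\Omega$ for uniform truncation or no censoring. In general the convolution is required. It need not be increasing, so the ratio need not be a probability. The construction below avoids this difficulty.

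## 3 Estimation and Asymptotics

### 3.1 The Shuffled Partial Likelihood

Move forward in time with an urn. At each entry time $A_i$, add a card $i$ bearing that time. At each exit time $Y_j$, whether a failure or a censoring, subject $j$ removes a card chosen uniformly at random. Tied exits are handled in a fixed order, before any entries at the same time. Let $A_j^*$ be the time on the card drawn by $j$. The *shuffled sample* is $(A_j^*,Y_j,\Delta_j,Z_j)$, $j=1,\dots,n$.

The number of choices at each draw is fixed by the data. The shuffle is therefore uniform over all assignments of cards with $A_j^*<Y_j$ for every $j$. It leaves $R(t)$ unchanged.

The shuffled sample need not have the law of the original one. If $C$ is a constant, for instance, every censored subject has $Y-A=C$, and the shuffle destroys this relation. The following theorem shows what is preserved. Write $(Y_i^*,\Delta_i^*,Z_i^*)$ for the record of the subject who draws card $i$.

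**Theorem 3.1.** *Assume (2.1), with an arbitrary conditional hazard $h(t\mid z)$. For every $n$, on an extension of the probability space, there are variables $T_1^*,\dots,T_n^*$ with the following properties.*

*(a) The triples $(A_i,T_i^*,Z_i^*)$ are independent copies of $(A,T,Z)$. Moreover $Y_i^*\le T_i^*$, with equality exactly when $\Delta_i^*=1$.*

*(b) There is a filtration in which all $(A_i,Z_i^*)$ are known at time zero, the at-risk processes are predictable, and*
$$M_i^*(t)=I(Y_i^*\le t,\Delta_i^*=1)-\int_0^tI(A_i<s\le Y_i^*)\,h(s\mid Z_i^*)\,ds$$
*are orthogonal martingales.*

*(c) Given all entry times and the exit times up to $t$, the covariates $Z_i^*$ of the cards in the urn just before, or just after, time $t$ are independent with law $\pi_t$.*

Let $\ell^*$ and $U^*$ be the log partial likelihood and score of the shuffled sample. Let $\bar\ell_L$ and $\bar U_L$ be their averages over $L$ independent shuffles. For $L=\infty$, use the conditional expectation given the data.

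**Corollary 3.1.** *In the Cox model with bounded covariates, for every $n$ and $1\le L\le\infty$,*
$$E\bar U_L(\beta)=EU(\beta)\quad\text{for all }\beta,$$
$$\operatorname{Var}\bar U_L(\beta_0)=\operatorname{Var}U(\beta_0)-(1-L^{-1})\,E\operatorname{Var}\{U^*(\beta_0)\mid\text{data}\}.$$

A single shuffle thus costs nothing, and every further shuffle can only help.

Simulation can be avoided altogether. Consider the expected fraction of the cards in the urn that bear a time less than $t$. It equals one just before $t$, is unchanged by a draw, and is multiplied by $1-d(u)/R(u+)$ at an entry time $u\ge t$. Hence subject $j$ belongs to the shuffled risk set at $t$ with probability
$$W_j(t)=I(t\le Y_j)\,\hat q(t,Y_j),\qquad \hat q(t,s)=\prod_{t\le u<s}\Big\{1-\frac{d(u)}{R(u+)}\Big\}, \tag{3.1}$$
where the product is over entry times. Let $\ell_W$ be (2.2) with $W_j$ in place of $R_j$, and let $\hat\beta_W$ maximize it.

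**Remark 3.1.** If the urn does not empty before the last exit, $W_j(t)=I(t\le Y_j)\hat G(t)/\hat G(Y_j)$ with $\hat G(t)=\hat q(t,\infty)$. Then $\hat\beta_W$ is an ordinary Cox fit to $(Y_j,\Delta_j,Z_j)$ with offset $-\log\hat G(Y_j)$. The function $\hat G$ treats censorings and failures alike and generally does not estimate $G$.

**Remark 3.2.** The weights use only the list of entry times. One need not know which entry time belongs to which subject.

### 3.2 Asymptotic Properties

Let $F_A$ be the law of $A$, and define
$$\gamma(ds)=\frac{F_A(ds)}{y(s+)},\qquad q(t,s)=\prod_{u\in[t,s)}\{1-\gamma(du)\},$$
a product integral. Let $Q_s$ be the probability measure on $[0,s)$ with $Q_s[0,t)=q(t,s)$. Define $\hat Q_s$ from $\hat q$ in the same way. For a function $g(a,z)$, put
$$Kg(s,z)=g(s,z)-\int g(a,z)\,Q_s(da),$$
$$D(g)=E\big[I(A>0)(1-\gamma\{A\})\operatorname{Var}\{Kg(A,Z)\mid A\}\big]. \tag{3.2}$$
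The factor $1-\gamma\{A\}$ equals one when $A$ is continuous. Write $D$ for $D(g)$ when $g(a,z)=r(z)\int_0^a\{z-e(t)\}\,dH(t)$. In that case
$$Kg(s,z)=r(z)\int_0^sq(t,s)\{z-e(t)\}\,dH(t). \tag{3.3}$$

**Theorem 3.2.** *Under conditions C1–C3 of the Appendix, the PL estimator has asymptotic covariance $\Gamma^{-1}$, whereas*
$$\sqrt n(\hat\beta_W-\beta_0)\ \to\ N\big(0,\ \Gamma^{-1}-\Gamma^{-1}D\,\Gamma^{-1}\big).$$
*The maximizer of $\bar\ell_L$ has the same limit if $L\to\infty$. The matrix $D$ is positive definite unless $H(A)=0$ almost surely. If $L\to\infty$, consistent estimators of $\Gamma$ and $D$ are*
$$\hat\Gamma=-\frac1n\ell_W''(\hat\beta_W),\qquad \hat D=\frac1{n(L-1)}\sum_{l=1}^L\{U_l^*(\hat\beta_W)-\bar U_L(\hat\beta_W)\}^{\otimes2}.$$

The shuffle also improves estimators that already use the entry times. For bounded $b$ and $\psi$ with $E\psi(A,Z)=0$, consider
$$\phi(O)=\Delta\,b(Y,Z)-r(Z)\int_A^Yb(t,Z)\,dH(t)+\psi(A,Z). \tag{3.4}$$
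This depends on the entry time only through
$$g(a,z)=\psi(a,z)+r(z)\int_0^ab(t,z)\,dH(t). \tag{3.5}$$

Suppose that $\sqrt n(\hat\theta-\theta_0)=n^{-1/2}\sum_j\phi(O_j)+o_P(1)$, and that $g$ can be estimated consistently in $L^2$ of the law of $(A,Z)$. Split the sample into halves. For subject $j$, compute $\hat Q$ from the half containing $j$ and the estimate $\hat g_j$ from the other half. Set
$$\tilde\theta=\hat\theta+\frac1n\sum_j\Big\{\int\hat g_j(a,Z_j)\,\hat Q_{Y_j}(da)-\hat g_j(A_j,Z_j)\Big\}.$$

**Theorem 3.3.** *Under C1 and C2, $\sqrt n(\tilde\theta-\theta_0)\to N\{0,\operatorname{Var}\phi-D(g)\}$. We have $D(g)=0$ if and only if $g(A,Z)=u(A)+f(Z)$ almost surely for some $u$ and $f$.*

*Suppose also that $\hat\theta$ is a regular estimator of a linear combination of $\beta$, and that $b(t,z)=c'z+b_0(t)$. Then either $\tilde\theta$ has strictly smaller asymptotic variance than $\hat\theta$, or $\hat\theta$ is semiparametrically efficient in model (2.1).*

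**Remark 3.3.** PLAC maximizes the average conditional log likelihood given $(A_j,Z_j)$, plus the average over pairs of
$$-\log\big[1+\exp\{(e^{\beta'Z_i}-e^{\beta'Z_j})(H(A_i)-H(A_j))\}\big].$$
Its linearization (Wu et al., 2018) has the form (3.4) with $b=c'z+b_0(t)$, where $\psi$ is the Hájek projection of the pairwise score. The plug-in influence function behind its sandwich variance supplies $\hat g$. In applying Theorem 3.3 to PLAC, I assume this linearization and the consistency of that plug-in rather than reprove them.

## 4 Numerical Studies

The values in this section are exact calculations, not simulations.

### 4.1 Efficiency Relative to the Partial Likelihood

Let $\beta_0=0$, let $A$ be continuous, and put $\delta=P(\Delta=1)$ and $m(s)=\int_0^sq(t,s)\,dH(t)$. By (3.3), the efficiency of $\hat\beta_W$ relative to PL is
$$\delta/\{\delta-Em(A)^2\}.$$
Risk set sampling with known $\Omega$ has influence function proportional to $(Z-EZ)\xi$, where $\xi=\Delta\{1-\int_0^Y\Omega\,dH/\Omega(Y)\}$. Its relative efficiency is $\delta/E\xi^2$. The efficient score is $(Z-EZ)\{\Delta-H(Y)+EH(A)\}$, which gives the upper bound $1+\operatorname{Var}H(A)/\delta$.

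**Table 1.** Asymptotic efficiency relative to PL at $\beta_0=0$.

| $H(t)$ | Truncation | Residual censoring | Known $\Omega$ | $\hat\beta_W$ | Bound |
|---|---|---|---|---|---|
| $t^{1/\alpha}$ | uniform | none | $1+\alpha$ | $1+\alpha$ | $1+\alpha$ |
| $2t$ | exponential, mean 1 | none | 1.43 | 1.43 | 1.44 |
| $t$ | uniform | exponential, mean 1 | 1.24 | 1.62 | 3 |

In the first row, $H(A)$ is gamma with shape $\alpha$ and $m=H/(1+\alpha)$. The gain is therefore unbounded.

In the second row, $A$ is exponential with rate 3 and $m(s)=2\{s/(1-e^{-s})-1\}$. This gives $Em(A)^2=58-48\zeta(3)$.

In the third row, $\delta=1/2$, $A$ is standard exponential and $q(t,s)=(e^t-1)/(e^s-1)$. This gives $Em(A)^2=5-4\zeta(3)$ and $E\xi^2=2\zeta(3)-2$. Here the shuffle beats risk set sampling that is given both distributions.

### 4.2 A Strict Improvement of PLAC

Let $Z\in\{0,1\}$ and $A\in\{0,a\}$, with $H(a)>0$ and cell probabilities $p_{ij}=P(A=ia,Z=j)>0$. The pairwise likelihood depends only on the log odds ratio $\eta=-(e^\beta-1)H(a)$. Put $w=e^\eta/(1+e^\eta)$ and $\rho=p_{00}+p_{11}$. Let $\dot\eta$ be the derivative of $\eta$ in the direction $(c,b_0)$ of Remark 3.3.

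The integral in (3.5) contributes $-\dot\eta$ to the contrast $g_{11}-g_{10}-g_{01}+g_{00}$. The function $\psi$ contributes $2\dot\eta\{\rho(1-w)+(1-\rho)w\}$. The contrast thus equals
$$-\dot\eta\,(2\rho-1)(2w-1).$$
If $\dot\eta$ were zero, the pairwise term would drop out and $b$ would be a nonzero multiple of $z-e(t)$. But that choice has a nonzero contrast, so $\dot\eta\ne0$. By Theorem 3.3, the shuffle strictly improves PLAC in this design whenever $\beta_0\ne0$ and $\rho\ne1/2$.

## 5 Discussion

Risk set sampling does not require knowledge of the sampling bias. Its gain over PL comes from the independence in (2.1), which PL does not use. That assumption matters: if entry or censoring depends on a discrete covariate, the shuffle must be carried out within its levels.

The finite-sample guarantee concerns the score, while the comparison of estimators is asymptotic. The estimator $\hat\beta_W$ is not efficient in general, as the last row of Table 1 shows, and I do not claim that $\tilde\theta$ is either.

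Theorem 3.1 does not use proportional hazards, so it is available for other hazard models. Its proof also allows the draw at a censoring time to follow any rule based on past times and draws. I have not determined the best such rule.

## 6 Appendix

The asymptotic results use the following conditions.

- **C1.** $\tilde Z$ is bounded and $EH(A)^2<\infty$.
- **C2.** $\inf_{t\le u<s}P(A<u<Y)>0$ whenever $0<t<s$ and $P(Y\ge s)>0$.
- **C3.** $\Gamma$ is positive definite.

Condition C2 excludes gaps in follow-up, but allows the risk sets to be small at both ends. It implies $q(t,s)>0$ for such $t$ and $s$. Since $r(Z)\{H(T)-H(A)\}$ is standard exponential, C1 gives $EH(Y)^2<\infty$. Below, $\kappa$ denotes a generic constant and $\tau$ the right endpoint of the support of $Y$.

### Proof of Theorem 3.1

Condition on $A_j=a_j$ and $A_j+C_j=c_j$ for all $j$. An outcome consists of records $(y_j,\delta_j,z_j)$ and a permutation $\sigma$, where subject $j$ draws card $\sigma(j)$. Up to null sets, it is feasible when, for every $j$,

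- $\max(a_j,a_{\sigma(j)})<y_j\le c_j$, and
- $y_j=c_j$ exactly if $\delta_j=0$.

Let $m_j$ be the size of the urn when $j$ draws. By (2.1), a feasible outcome has probability element
$$\prod_j\frac{P(\tilde T\in dy_j,\tilde Z\in dz_j)^{\delta_j}\,P(\tilde T>y_j,\tilde Z\in dz_j)^{1-\delta_j}}{m_j\,P(\tilde T>a_j)}. \tag{6.1}$$

Now consider a second experiment, in which the lifetimes belong to the cards. Independently give card $i$ a pair $(T_i^*,Z_i^*)$ with the law of $(\tilde T,\tilde Z)$ given $\tilde T>a_i$. Card $i$ and subject $i$ become active at $a_i$. They are retired by two rules.

- When an active card $i$ reaches $T_i^*$, retire it with a uniformly chosen active subject. Record that subject as failing at this time, with covariate $Z_i^*$.
- When an active subject $j$ reaches $c_j$, retire it with a uniformly chosen active card $i$. Record that subject as censored, with covariate $Z_i^*$.

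Active cards and active subjects are always equal in number, and the feasible outcomes are the same as before. A given outcome occurs exactly when two things happen. First, each card $\sigma(j)$ has covariate $z_j$ and a lifetime equal to $y_j$ (if $\delta_j=1$) or exceeding $y_j$ (if $\delta_j=0$). Second, each uniform choice, made among $m_j$ objects, gives the prescribed pairing.

The probability element is therefore (6.1) with $P(\tilde T>a_{\sigma(j)})$ in place of $P(\tilde T>a_j)$. The product is unchanged. The two experiments have the same law, and we may work in the second.

Part (a) now holds by construction. For (b), reveal all $(A_i,C_i,Z_i^*)$ and the auxiliary randomization at time zero, and reveal each $T_i^*$ when it occurs. The process $I(A_i<t\le Y_i^*)$ is adapted and left continuous. The process $M_i^*$ is its integral against the counting process martingale of $T_i^*$, which proves (b).

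For (c), the exit times up to $t$ and the contents of the urn are determined by the $(A_i,C_i)$, the randomization, and the variables $T_i^*I(T_i^*\le t)$. Given these, the covariates of the active cards are independent with law $\pi_t$. Continuity of $\tilde T$ gives the same statement just before $t$. ∎

### Proof of Corollary 3.1

Let $\mathcal R^*(t)$ be the shuffled risk set, and let $\bar Z^*(\beta,t)$ be its covariate mean with weights $e^{\beta'Z_j}$. By Theorem 3.1(b),
$$EU^*(\beta)=\int E\sum_{j\in\mathcal R^*(t)}r(Z_j)\{Z_j-\bar Z^*(\beta,t)\}\,dH(t),$$
$$\operatorname{Var}U^*(\beta_0)=\int E\sum_{j\in\mathcal R^*(t)}r(Z_j)\{Z_j-\bar Z^*(\beta_0,t)\}^{\otimes2}\,dH(t).$$
The same formulas hold without stars. In both samples, the risk set at $t$ consists of $R(t)$ independent draws from $\pi_t$, given $R(t)$. Hence $EU^*(\beta)=EU(\beta)$ and $\operatorname{Var}U^*(\beta_0)=\operatorname{Var}U(\beta_0)$. The shuffles are independent given the data, so the law of total variance completes the proof. ∎

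### Two Lemmas

Put $S^*(g)=\sum_jg(A_j^*,Z_j)$ and $\bar S(g)=E\{S^*(g)\mid\text{data}\}$.

**Lemma 6.1.** *Assume C1, C2 and $|g(a,z)|\le\kappa\{1+H(a)\}$.*

*(i) There is a centered, square integrable $g^\circ$ such that*
$$E\Big|\bar S(g)-nEg(A,Z)-\sum_jg^\circ(O_j)\Big|^2=o(n).$$

*(ii) $n^{-1}\operatorname{Var}\{S^*(g)\mid\text{data}\}\to D(g)$ in $L^1$.*

*Proof.* It suffices to treat scalar $g$. By Theorem 3.1(a),
$$\operatorname{Var}\bar S(g)+E\operatorname{Var}\{S^*(g)\mid\text{data}\}=n\operatorname{Var}g(A,Z). \tag{6.2}$$
Let $\mu$ be the sum of the law of $(A,Z)$ and the measure $\int_{s>0}Q_s(da)\pi_s(dz)F_A(ds)$. Since $H(a)\le H(s)$ under $Q_s$, we have $g\in L^2(\mu)$. Also $D(g)\le2\int g^2d\mu$.

Let $\mathcal G$ be the span of the functions $f(z)$ and $I(a<t)f(z)$, with $f$ bounded and $0<t<\tau$. It is dense in $L^2(\mu)$. By (6.2), both assertions pass to limits in $L^2(\mu)$. For (i), this is because $g\mapsto g^\circ$ is then a contraction. For (ii), the conditional standard deviation and $D^{1/2}$ are seminorms in $g$. We may thus assume $g\in\mathcal G$.

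(i) The case $g=f(z)$ is trivial. For $g=I(a<t)f(z)$,
$$\bar S(g)=\sum_jI(Y_j<t)f(Z_j)+\sum_jW_j(t)f(Z_j).$$
Use the filtration that reveals all $(A_j,C_j)$ at time zero, but reveals $(Y_j,\Delta_j,Z_j)$ only at time $Y_j$. By (2.1), the processes
$$X_j(s)=I(s\ge A_j)\{I(s<Y_j)\,\pi_sf+I(s\ge Y_j)f(Z_j)-\pi_{A_j}f\}$$
are independent bounded martingales. The function $s\mapsto\hat q(t,s)$ is predictable. I claim that
$$\sum_jW_j(t)f(Z_j)=R(t)\,\pi_tf+\sum_j\int_{[t,\infty)}\hat q(t,s)\,dX_j(s). \tag{6.3}$$
Indeed, consider
$$V(s)=\sum_{j:\,t\le Y_j\le s}\hat q(t,Y_j)f(Z_j)+\hat q(t,s+)R(s+)\,\pi_sf .$$
An entry leaves the product $\hat qR$ unchanged, and an exit lowers it by $\hat q$. Hence $dV=\hat q\sum_jdX_j$. The process $V$ starts at $R(t)\pi_tf$ and ends at the left side of (6.3), which proves the claim.

Product integration is continuous in the supremum norm on functions of uniformly bounded variation (Gill and Johansen, 1990). With C2 and the Glivenko–Cantelli theorem, this gives $\hat q(t,Y_1)\to q(t,Y_1)$ almost surely on $\{Y_1\ge t\}$. By the martingale isometry, replacing $\hat q$ by $q$ in (6.3) causes a mean squared error of at most
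$$\kappa n\,E\big[I(Y_1\ge t)\{\hat q(t,Y_1)-q(t,Y_1)\}^2\big]=o(n).$$
What remains is a sum of independent, identically distributed terms.

(ii) The uniform assignment can also be generated backward in time. At an entry time $s$, there are $R(s+)$ subjects with $Y_j>s$ who have no card yet. Give the $d(s)$ cards to a simple random sample of them. A subject who is passed over eventually receives a time with law $\hat Q_s$.

Put $\hat k(s,z)=g(s,z)-\int g(a,z)\hat Q_s(da)$. In the Doob martingale of $S^*(g)$, the increment at $s$ is the centered sum of $\hat k(s,Z_j)$ over the chosen subjects. Therefore
$$\operatorname{Var}\{S^*(g)\mid\text{data}\}=E\Big[\sum_sd(s)\Big\{1-\frac{d(s)}{R(s+)}\Big\}v^*(s)\ \Big|\ \text{data}\Big]. \tag{6.4}$$
Here $v^*(s)$ is the sample variance of $\hat k(s,Z_j)$ among those $R(s+)$ subjects, taken as zero if $R(s+)=1$.

These subjects are the eventual holders of the cards in the urn just after $s$. By Theorem 3.1(c), their covariates are independent with law $\pi_s$, given the times that determine $\hat k(s,\cdot)$ and $R(s+)$.

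Write the sum in (6.4) as a sum of $n$ bounded terms, one for each $A_i$. The terms with $A_i=0$ vanish. On $\{A_1>0\}$ we have $R(A_1+)\to\infty$ and $d(A_1)/R(A_1+)\to\gamma\{A_1\}$, and $\hat k(A_1,\cdot)\to Kg(A_1,\cdot)$ uniformly. Hence the first term converges in $L^1$ to the quantity inside the expectation in (3.2), evaluated at $A_1$. Exchangeability and the law of large numbers give (ii). ∎

**Lemma 6.2.** *Assume C1 and C2, and let $\phi$ and $g$ be as in (3.4) and (3.5). Put $\Phi^*=\sum_j\phi(A_j^*,Y_j,\Delta_j,Z_j)$ and $\bar\Phi=E(\Phi^*\mid\text{data})$. Then*
$$n^{-1/2}\bar\Phi\to N\{0,\operatorname{Var}\phi-D(g)\}.$$

*Proof.* Indexing by cards gives $\Phi^*=\sum_i\int b(t,Z_i^*)\,dM_i^*(t)+\sum_i\psi(A_i,Z_i^*)$. By Theorem 3.1, this has mean zero and covariance
$$n\int y(t)\,\pi_t\{r\,b(t,\cdot)^{\otimes2}\}\,dH(t)+n\operatorname{Var}\psi=n\operatorname{Var}\phi .$$
The difference $\Phi^*-S^*(g)$ is a sum of a fixed square integrable function of $(Y_j,\Delta_j,Z_j)$. By Lemma 6.1(i), $\bar\Phi$ is a sum of independent, identically distributed terms, up to an error with mean square $o(n)$. By Lemma 6.1(ii), $n^{-1}\operatorname{Var}\bar\Phi\to\operatorname{Var}\phi-D(g)$. The central limit theorem applies. ∎

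### Proof of Theorem 3.2

Take $b=z-e(t)$ and $\psi=0$, so that $\operatorname{Var}\phi=\Gamma$. Since $EH(Y)^2<\infty$,
$$\lambda_n:=\int P\{R(t)\ge1\}\,dH(t)\le E\max_jH(Y_j)=o(\sqrt n).$$

*Step 1: the score.* We have $U^*(\beta_0)-\Phi^*=\sum_i\int\{e(t)-\bar Z^*(\beta_0,t)\}\,dM_i^*(t)$. By Theorem 3.1(b) and (c), its mean square is
$$\int E\Bigg[I\{R(t)\ge1\}\frac{\big|\sum_{j\in\mathcal R^*(t)}r(Z_j)\{Z_j-e(t)\}\big|^2}{\sum_{j\in\mathcal R^*(t)}r(Z_j)}\Bigg]dH(t)\le\kappa\lambda_n .$$
Also $E|\bar U_L(\beta_0)-\bar U_\infty(\beta_0)|^2\le\kappa n/L$. Hence $\bar U_L(\beta_0)=\bar\Phi+o_P(\sqrt n)$ as $L\to\infty$.

*Step 2: the information.* Let $v(t)=\pi_t[r\{z-e(t)\}^{\otimes2}]/\pi_tr$, so that $E\{\Delta v(Y)\}=\Gamma$. Given $R(t)$, the weighted covariance of the shuffled risk set differs from $v(t)$ by at most $\kappa R(t)^{-1/2}$ in mean. Thus
$$\frac1nE\Big|{\ell^*}''(\beta_0)+\sum_i\Delta_iv(Y_i)\Big|\le\frac\kappa n\int E\sqrt{R(t)}\,dH(t)\le\kappa\int\min\{\sqrt{y/n},\,y\}\,dH .$$
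This tends to zero because $\int y\,dH<\infty$. So $-{\ell^*}''(\beta_0)/n\to\Gamma$ in $L^1$, and by boundedness in $L^2$. Third derivatives are bounded by $\kappa n$. It follows that, for each $u$,
$$\bar\ell_L(\beta_0+u/\sqrt n)-\bar\ell_L(\beta_0)=n^{-1/2}u'\bar\Phi-\tfrac12u'\Gamma u+o_P(1). \tag{6.5}$$
A concave process with such an expansion, with a tight linear term and positive definite $\Gamma$, has maximizer $n^{-1/2}\Gamma^{-1}\bar\Phi+o_P(1)$ (Hjort and Pollard, 1993). Lemma 6.2 gives the stated limit. Steps 1 and 2 apply equally to the unshuffled sample, and give the covariance $\Gamma^{-1}$ for PL.

*Step 3: the weighted fit.* Apply (6.4) to $g=I(a<t)f(z)$. Then $\hat k(s,z)=-I(s\ge t)\hat q(t,s)f(z)$. For $s\ge t$,
$$d(s)\Big\{1-\frac{d(s)}{R(s+)}\Big\}\hat q(t,s)^2=R(s+)\hat q(t,s+)\{\hat q(t,s)-\hat q(t,s+)\},$$
and $R(s+)\hat q(t,s+)\le R(t)$. The sum over $s$ telescopes, giving
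$$\operatorname{Var}\Big\{\sum_{j\in\mathcal R^*(t)}f(Z_j)\ \Big|\ \text{data}\Big\}\le2\|f\|_\infty^2R(t).$$

Each term of the score or Hessian is a smooth function of averages over the risk set, with denominators bounded away from zero. The conditional means of these averages are the $W$-weighted averages. A second-order Taylor expansion therefore gives, uniformly on bounded sets of $\beta$,
$$|\ell_W'-\bar\ell_\infty'|+|\ell_W''-\bar\ell_\infty''|\le\kappa\sum_i\Delta_i/R(Y_i).$$
The right side has expectation at most $\kappa\lambda_n=o(\sqrt n)$. Hence (6.5) holds for $\ell_W$. This proves the limit of $\hat\beta_W$ and the consistency of $\hat\Gamma$.

*Step 4: estimation of $D$.* By Steps 1 and 2,
$$U_l^*(\hat\beta_W)=\Phi_l^*-n\Gamma(\hat\beta_W-\beta_0)+\varepsilon_l,\qquad L^{-1}\sum_l|\varepsilon_l|^2=o_P(n).$$
The middle term cancels on centering. The variables $\Phi_l^*-\bar\Phi=S_l^*(g)-\bar S(g)$ are independent and identically distributed given the data. Their squares divided by $n$ are uniformly integrable, because $S^*(g)$ is a sum of independent copies of one square integrable variable. The conditional weak law of large numbers and Lemma 6.1(ii) give $\hat D\to D$ in probability.

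*Step 5: strictness.* Suppose that $P\{H(A)>0\}>0$ and $c'Dc=0$ for some $c\ne0$. Then $c'Kg(s,\cdot)$ is $\pi_s$-almost surely constant for some $s$ with $H(s)>0$. The laws $\pi_t$ are mutually equivalent and $q>0$. So (3.3) implies $c'z=a_1+a_2/r(z)$ almost surely, for constants $a_1$ and $a_2$. Substituting into (3.3) gives
$$c'Kg(s,z)=a_2\Big\{\int_0^sq(t,s)\,dH(t)-r(z)\int_0^s\frac{q(t,s)}{\pi_tr}\,dH(t)\Big\}.$$
This is constant only if $a_2=0$ or $r$ is constant. In either case $c'\tilde Z$ is constant, which contradicts C3. ∎

### Proof of Theorem 3.3

Condition on the half used to compute $\hat g$. By Theorem 3.1(a), in the other half the variable
$$\bar S(\hat g-g)-\sum_j(\hat g-g)(A_j,Z_j)$$
has mean zero and mean square at most $4n\|\hat g-g\|_2^2=o_P(n)$. We may therefore replace $\hat g$ by $g$. Then $n(\tilde\theta-\theta_0)$ is the sum of the statistics $\bar\Phi$ of the two independent halves, plus $o_P(\sqrt n)$. Lemma 6.2 gives the limit.

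If $g=u+f$, then $S^*(g)$ does not depend on the shuffle, so $D(g)=0$.

Conversely, let $D(g)=0$. Put $\chi(a)=g(a,z)-g(a,z')$ and $\bar\chi(s)=\int\chi\,dQ_s$. For almost every pair $(z,z')$, we have $\chi(s)=\bar\chi(s)$ for $F_A$-almost every $s>0$. The product formula for $Q_s$ gives $d\bar\chi=(\chi-\bar\chi)\,d\gamma=0$ on $(0,\tau)$. If $F_A$ has an atom at zero, then also $\bar\chi(0+)=\chi(0)$. Thus $\chi$ is $F_A$-almost surely constant. Fixing $z'$ gives $g=u+f$, with $f$ bounded and $u$ square integrable.

Finally, suppose that $b=c'z+b_0(t)$ and $D(g)=0$. Then
$$\phi=\Delta\{c'Z+b_0(Y)\}-r(Z)\int_0^Y\{c'Z+b_0(t)\}\,dH(t)+u(A)+f(Z).$$
Under (2.1), apart from a censoring factor and a normalizing constant, the density of $O$ is
$$\{h(Y)r(Z)\}^\Delta e^{-r(Z)H(Y)}\,\pi_0(dZ)\,\nu(dA),$$
where $\nu(da)=F_A(da)/P(\tilde T>a)$ is unrestricted. The displayed $\phi$ is the score for perturbing $(\beta,\log h,\log\nu,\log\pi_0)$ in the direction $(c,b_0,u,f)$, or an $L^2$ limit of such scores. It therefore lies in the tangent space. A regular, asymptotically linear estimator whose influence function lies in the tangent space is efficient (van der Vaart, 1998, Section 25.3). ∎

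## References

Aghababaei Jazi, O. (2022). Estimation for the Cox model with biased sampling data via risk set sampling. arXiv:2209.00749.

Chen, Y. and Liu, J. S. (2007). Sequential Monte Carlo methods for permutation tests on truncated data. *Statistica Sinica* 17, 857–872.

Efron, B. and Petrosian, V. (1992). A simple test of independence for truncated data with applications to redshift surveys. *Astrophysical Journal* 399, 345–352.

Geskus, R. B. (2011). Cause-specific cumulative incidence estimation and the Fine and Gray model under both left truncation and right censoring. *Biometrics* 67, 39–49.

Gill, R. D. and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. *Annals of Statistics* 18, 1501–1555.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. arXiv:1107.3806.

Huang, C.-Y. and Qin, J. (2012). Composite partial likelihood estimation under length-biased sampling, with application to a prevalent cohort study of dementia. *Journal of the American Statistical Association* 107, 946–957.

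Huang, C.-Y. and Qin, J. (2013). Semiparametric estimation for the additive hazards model with left-truncated and right-censored data. *Biometrika* 100, 877–888.

Keiding, N. and Gill, R. D. (1990). Random truncation models and Markov processes. *Annals of Statistics* 18, 582–602.

Lynden-Bell, D. (1971). A method of allowing for known observational selection in small samples applied to 3CR quasars. *Monthly Notices of the Royal Astronomical Society* 155, 95–118.

Mandel, M., de Uña-Álvarez, J., Simon, D. K. and Betensky, R. A. (2018). Inverse probability weighted Cox regression for doubly truncated data. *Biometrics* 74, 481–487.

Qin, J. and Shen, Y. (2010). Statistical methods for analyzing right-censored length-biased data under Cox model. *Biometrics* 66, 382–392.

Rennert, L. and Xie, S. X. (2018). Cox regression model with doubly truncated data. *Biometrics* 74, 725–733.

Sun, Y., Qin, J. and Huang, C.-Y. (2018). Missing information principle: a unified approach for general truncated and censored survival data problems. *Statistical Science* 33, 261–276.

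Tsai, W.-Y. (1990). Testing the assumption of independence of truncation time and failure time. *Biometrika* 77, 169–177.

Tsai, W.-Y. (2009). Pseudo-partial likelihood for proportional hazards models with biased-sampling data. *Biometrika* 96, 601–615.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, M.-C. (1996). Hazards regression analysis for length-biased data. *Biometrika* 83, 343–354.

Wang, M.-C., Brookmeyer, R. and Jewell, N. P. (1993). Statistical models for prevalent cohort data. *Biometrics* 49, 1–11.

Wu, F., Kim, S., Qin, J., Saran, R. and Li, Y. (2018). A pairwise likelihood augmented Cox estimator for left-truncated data. *Biometrics* 74, 100–108.
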